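\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Prob}{\mathop{\mathsf{Prob}}\nolimits}
\newcommand{\Avg}{\mathop{\mathsf{Avg}}\nolimits}
\newcommand{\cond}{\mathsf{cond}}
\newcommand{\Cw}{\mathsf{Cw}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\z}{\zeta}
\newcommand{\e}{\varepsilon}
\newcommand{\mumax}{\mu_{\max}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf On the condition of eliminants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\small
{\bf Abstract.}\quad
Take any system of $n$ quadratic equations with $2^n$ distinct solutions in $\P^n(\C)$, and reduce it to one univariate polynomial by a random orthogonal projection. We show that, with probability tending to one, the condition numbers of the zeros of this eliminant have geometric mean at least $\exp(2^n/n^{O(1)})$. This holds for every norm fixed before the projection is drawn, and for componentwise errors in the monomial basis. The least expected loss of precision over all such systems and norms is $2^n/n^{3/2+o(1)}$ digits. We also obtain lower bounds in expectation for equations of any fixed degree, and a limit law for Gaussian systems.
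}\end{quote}

\smallskip
\noindent{\bf AMS subject classifications:} 65H10, 65F35, 65Y20, 13P15

\smallskip
\noindent{\bf Key words:} elimination, polynomial systems, characteristic polynomial, condition, random projections

\section{Introduction}

The classical way to solve a polynomial system is to eliminate all unknowns but one and to find the zeros of the remaining polynomial, the {\em eliminant}. Hidden-variable resultants, lexicographic Gr\"obner bases and rational univariate representations~\cite{Rouillier} all produce this polynomial. Often they do so after a random change of coordinates, which ensures that the remaining unknown separates the solutions. Numerical analysts distrust this route. Noferini and Townsend~\cite[\S2.2]{NT} call root-finding on the resultant ``spectacularly numerically unstable''.

The theorems behind this opinion concern particular systems. Noferini and Townsend construct examples on which the Cayley and Sylvester resultant matrices are much worse conditioned than the system. Graf and Townsend~\cite[\S\S3--4]{GT} treat the eliminant itself. They give quadratic systems with clustered solutions for which one zero of the monic eliminant has an absolute condition number doubly exponential in the number of unknowns. In one of their examples this happens for every normalized separating linear form. Such examples do not tell us whether the instability is rare or common.

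For the most familiar eliminant, the characteristic polynomial, this question was studied by B\"urgisser, Cucker and Rocha Cardozo~\cite{BCR}. They proved that for a Gaussian $n\times n$ matrix the expected logarithm of the condition number of each zero is $\Omega(n)$, for the Euclidean and Weyl norms. They also stressed that a result of this kind depends on the input distribution, on the basis, and on the way errors are measured. Indeed, their simulations suggest that the componentwise condition number is small.

We show that for systems of low degree with exponentially many solutions no input distribution is needed, and the choice of norm does not matter: {\em random elimination is ill-conditioned for every such system}.

To state the results, let $n\ge2$ and let $Z\subset\P^n=\P^n(\C)$ be a set of $D\ge2$ points. Points of projective spaces are represented by unit vectors, and we write
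$$
 t(x,y):=|\langle x,y\rangle|^2,\qquad \delta(x,y):=\sqrt{1-t(x,y)}.
$$
The function $\delta$ is a metric. Let $V$ be uniformly distributed among the $2\times(n+1)$ complex matrices with orthonormal rows. The eliminant of $Z$ is the binary form
$$
 R(u)=R_V(u):=\prod_{x\in Z}\det(Vx,u)=\sum_{k=0}^D R_k\,u_0^{D-k}u_1^k .
$$
Its zeros are the points $[Vx]\in\P^1$, and almost surely they are simple. If $a,b$ are the rows of $V$, then $R(1,z)$ is, up to a constant factor, the characteristic polynomial of multiplication by $bx/ax$ on the algebra of functions on $Z$.

Any norm on the binary forms of degree $D$ defines a condition number
$$
 \cond(R,\z):=\limsup_{\widetilde R\to R}\ \delta(\widetilde\z,\z)\,\frac{\|R\|}{\|\widetilde R-R\|},
$$
where $\widetilde\z$ is the zero of $\widetilde R$ near $\z$. Measuring instead the relative error of $z=\z_1/\z_0$, as in~\cite{BCR}, only increases it. For the Weyl norm $\|R\|_W^2=\sum_k\binom Dk^{-1}|R_k|^2$ we obtain the condition number of Shub and Smale~\cite{SS}, without its normalizing factor. We denote its maximum over the zeros by $\mumax(R)$. The componentwise condition number is
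$$
 \Cw(R,\z):=\frac{\sum_k|R_k||z|^k}{|z|\,|\frac{d}{dz}R(1,z)|}.
$$
The logarithm of a condition number measures the number of digits lost. We write $\Avg_\z$ for the average over the $D$ zeros of $R$.

Our main result needs only one equation. In all statements the norm may depend on $Z$, but not on $V$.

\begin{theorem}\label{th:main}
There is an absolute constant $K$ with the following property. Suppose that $Z$ lies on a hypersurface of degree at most three, and let $1/D\le\e\le1/2$. Then, for every norm,
$$
 \Avg_\z\ln\cond(R,\z)\ \ge\ \Big(\frac{\e}{n}\Big)^{K}D-K\ln D
$$
with probability at least $1-\e$. The same holds with $\Cw$ in place of $\cond$.
\end{theorem}

For $n$ quadrics with $2^n$ distinct solutions, all but a fraction $1/n$ of the projections therefore lose $2^n/n^{O(1)}$ digits when $n$ is large. In expectation we can treat every degree, and for quadrics we find the correct power of $n$.

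\begin{theorem}\label{th:mean}
{\rm(i)} Suppose that $k\ge1$ linearly independent forms of degree $d$ vanish on $Z$. Then, for every norm,
$$
 \E\Avg_\z\ln\cond(R,\z)\ \ge\ c_d\,\frac{\sqrt k\,D}{(n\ln n)^d}-K\ln D,
$$
where $c_d>0$ depends only on $d$ and $K$ is absolute. The same holds for $\Cw$.

{\rm(ii)} For all large $n$ there are $n$ quadrics meeting in exactly $2^n$ distinct points for which $\E\ln\mumax(R)\le K\,2^n/n^{3/2}$.
\end{theorem}

A system $f=(f_1,\dots,f_n)$ of forms of degree $d$ in $n+1$ variables is {\em standard Gaussian} when the $f_i$ are independent centered complex Gaussian forms with $\E f_i(x)\overline{f_i(y)}=\langle x,y\rangle^d$. For such systems we determine the loss asymptotically.

\begin{theorem}\label{th:gauss}
Fix $d\ge2$. Let $Z$ be the zero set of a standard Gaussian system independent of $V$, and put $\Delta:=d^n\sqrt{(d-1)!/n^d}$. As $n\to\infty$,
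$$
 \frac{\ln\mumax(R)}{\Delta}\longrightarrow\frac{\chi_3}{\sqrt2}\quad\text{in distribution},
 \qquad
 \E\ln\mumax(R)\sim\frac{2}{\sqrt\pi}\,\Delta .
$$
Here $\chi_3$ is the length of a standard Gaussian vector in $\mathbb R^3$.
\end{theorem}

For Gaussian quadrics the expected loss is thus asymptotic to $2^{n+1}/(\sqrt\pi\,n)$. By contrast, at a uniformly chosen solution the squared condition number of the system itself has expectation polynomial in $n$~\cite{BP,ABBCS}. So the problem loses $O(\ln n)$ digits, and the exponential loss is created by the elimination.

The proofs rest on two facts. First, a polynomial is well-conditioned only if its zeros follow very closely a distribution dictated by the norm. For the Weyl norm, this link with logarithmic energy goes back to~\cite{SS}. Second, a set whose projections are too often close to uniform cannot lie on a hypersurface of low degree. Thus the equations themselves force the instability.

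Section~\ref{se:prelim} collects the tools, and Section~\ref{se:proofs} contains the proofs. Section~\ref{se:remarks} gives a bound for arbitrary finite sets and describes the limits of our results.

\section{Preliminaries}\label{se:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\sigma$ for the uniform probability measure on a projective space. Integrals with no measure indicated are taken with respect to $\sigma$. Standard complex Gaussians satisfy $\E|\xi|^2=1$, and $\osc$ means maximum minus minimum.

\subsection{Condition of binary forms}

Let $R$ be a binary form of degree $D$ with simple zeros, and let $\nu$ be the uniform probability measure on them. Put
$$
 X(u):=\ln|R(u)|\quad(u\in\P^1),\qquad |R'(\z)|:=\lim_{u\to\z}\frac{|R(u)|}{\delta(u,\z)} .
$$
A {\em potential} is a function $B=\mathrm{const}+D\int\ln\delta(\cdot,v)\,d\nu_B(v)$, where $\nu_B$ is a probability measure on $\P^1$. Thus $X$ is a potential with $\nu_X=\nu$. By the Riesz representation theorem, every plurisubharmonic function on $\C^2\setminus\{0\}$ with $B(\lambda u)=B(u)+D\ln|\lambda|$ restricts to a potential on unit vectors.

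For a norm, $B(u):=\ln\sup_{\|P\|\le1}|P(u)|$ is a continuous potential. Implicit differentiation gives $\cond(R,\z)=\|R\|e^{B(\z)}/|R'(\z)|$. Since $X\le B+\ln\|R\|$,
\begin{equation}\label{eq:basic}
 \ln\cond(R,\z)\ \ge\ \max(X-B)+B(\z)-\ln|R'(\z)| .
\end{equation}
For the Weyl norm, $B=0$ and $e^{\max X}\le\|R\|_W\le\sqrt{D+1}\,e^{\max X}$.

In the componentwise case we assume $R_0R_D\ne0$, which holds almost surely, and take $B(u):=\ln\sum_k|R_k||u_0|^{D-k}|u_1|^k$. Then $X\le B$ and $\Cw(R,\z)=e^{B(\z)}/(|\z_0\z_1||R'(\z)|)$. Hence~\eqref{eq:basic} also holds for $\Cw$. Here $B$ depends on $R$, but $\nu_B$ is always invariant under diagonal unitary matrices.

Let $r:=D^{-3}$, and let $\cA\varphi(u)$ be the average of $\varphi$ over the cap $\{v:\delta(u,v)\le r\}$. This cap has measure $r^2$.

\begin{lemma}\label{le:cap}
Every potential satisfies $\cA B\ge B-Dr^2$. At a zero $\z$ of $R$,
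\begin{equation}\label{eq:cap}
 \ln|R'(\z)|+\ln r-1\ \le\ \cA X(\z)\ \le\ \ln|R'(\z)|+\sum_{\z'\ne\z}\frac{2r}{\delta(\z,\z')} .
\end{equation}
Moreover, for all $u$,
\begin{equation}\label{eq:lagrange}
 \max X-X(u)\ \le\ \ln\mumax(R)+\ln\sum_\z\frac1{\delta(u,\z)} .
\end{equation}
\end{lemma}

\begin{proof}
In a stereographic coordinate centered at $u$ we have $\delta(z,v)^2=|z-v|^2/((1+|z|^2)(1+|v|^2))$. The mean of $\ln|z-v|$ over a circle about $0$ is $\ln|v|+\ln^+|z/v|$. Hence, for $v\neq u$,
$$
 -r^2\le \big(\cA\ln\delta(\cdot,v)\big)(u)-\ln\delta(u,v)\le 2r/\delta(u,v).
$$
For $v=u$ the cap average equals $\ln r-\frac12$. This gives the first two claims. Lagrange interpolation of the form $\langle\cdot,u\rangle^{D-1}$ at the zeros of $R$ gives $1\le\sum_\z|R(u)|/(\delta(u,\z)|R'(\z)|)$, and~\eqref{eq:lagrange} follows.
\end{proof}

The function $Y_\ell(u):=(u_0\bar u_1)^\ell$ is a spherical harmonic of degree $\ell$ on $\P^1\simeq S^2$.

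\begin{lemma}\label{le:energy}
We have
\begin{equation}\label{eq:fekete}
 \Avg_\z\ln|R'(\z)|\le\int X+C\ln D.
\end{equation}
For $1\le\ell\le4$, the average over $\z$ of the right-hand side of~\eqref{eq:basic} is at least
$$
 cD\,\Big|\int Y_\ell\,d(\nu-\nu_B)\Big|^2-\int(\cA^2B-B)\,d\nu-C\ln D .
$$
\end{lemma}

\begin{proof}
The kernel $-\ln\delta$ acts on harmonics of degree $\ell\ge1$ as multiplication by $1/(2\ell(\ell+1))$. The operator $\cA$ acts by a real number $\lambda_\ell\ge1-\ell(\ell+1)r^2$, which exceeds $\frac12$ for $\ell\le4$. Writing $(\nu-\nu_B)_j$ for the component of degree $j$, we get
\begin{equation}\label{eq:energy}
 \int\cA^2(X-B)\,d(\nu_B-\nu)=D\sum_{j\ge1}\frac{\lambda_j^2\,\|(\nu-\nu_B)_j\|_2^2}{2j(j+1)} .
\end{equation}
By Lemma~\ref{le:cap}, $\ln|R'(\z)|\le\cA^2X(\z)+C\ln D$. Taking $B=0$ and $\nu_B=\sigma$ in~\eqref{eq:energy} gives~\eqref{eq:fekete}. For the second claim, use also $\max(X-B)\ge\int\cA^2(X-B)\,d\nu_B$ and keep only the term $j=\ell$.
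\end{proof}

\subsection{Distribution of the eliminant}

Put $\eta:=\sum_{x\in Z}[x]-D\sigma$, where $[x]$ is the unit mass at $x$. For a nonzero row vector $a$ let
$$
 W(a):=\int\ln|ax|\,d\eta(x).
$$
This function is invariant under scaling and has mean zero on the unit sphere.

Let $G$ be a standard complex Gaussian $2\times(n+1)$ matrix. We realize $V$ as $(GG^*)^{-1/2}G$. For $u\in\P^1$ put $a_G(u):=(u_1,-u_0)G$ and $w(u):=W(a_G(u))$. Then
\begin{equation}\label{eq:w}
 w(u)+x_*=\ln|R_G(u)|-D\ln\|a_G(u)\|=X(m(u)).
\end{equation}
Here $X=\ln|R_V|$, the constant $x_*$ equals $\E\int X$, and $m$ is the M\"obius map induced by $(GG^*)^{-1/2}$. This map distorts $\delta$ by at most the ratio $\kappa$ of the singular values of $G$. Recall that $\E\kappa\le C$ for complex Gaussian matrices with two rows and at least two columns.

\begin{lemma}\label{le:osc}
$\displaystyle \E\big|\ln\mumax(R_V)-\osc\cA w\big|\le C\ln D+Cr\sum_{x\ne y\in Z}\frac1{\delta(x,y)}$.
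\end{lemma}

\begin{proof}
In this proof $\z,\z'$ are zeros of $R_G$. The function $D\ln\|a_G\|$ varies by at most $C\kappa$ on a cap. So Lemma~\ref{le:cap} for $R_G$, together with~\eqref{eq:w}, gives $w\le\cA w+C\kappa$ and
$$
 \ln|R_V'(m(\z))|\ge\cA w(\z)+x_*-C\kappa-\sum_{\z'\neq\z}\frac{2r}{\delta(\z,\z')} .
$$
These inequalities bound $\ln\mumax(R_V)-\osc\cA w$ from above. The expectation of the bound has the required form, because restricting $G$ to the span of $x,y$ shows that $\E\,\delta([Gx],[Gy])^{-1}\le C/\delta(x,y)$.

Conversely, apply~\eqref{eq:lagrange} to $R_V$ at $m(u)$ and average over a cap. Since $\cA(1/\delta(\cdot,\z))\le2/r$, Jensen's inequality gives $\osc\cA w\le\ln\mumax(R_V)+\ln(2\kappa D/r)$.
\end{proof}

We now expand $W$ in Wiener chaos, as Sodin and Tsirelson~\cite{ST} do for zeros of Gaussian analytic functions. For a standard complex Gaussian $\xi$,
$$
 \ln|\xi|-\E\ln|\xi|=-\sum_{q\ge1}\frac{L_q(|\xi|^2)}{2q}
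$$
in $L^2$, where the $L_q$ are the Laguerre polynomials. If $\xi,\xi'$ have correlation $\theta$, then $\E L_q(|\xi|^2)L_{q'}(|\xi'|^2)$ equals $|\theta|^{2q}$ for $q=q'$ and vanishes otherwise. Hence, for a Gaussian argument, $W=\sum_{q\ge1}W_q$, where $W_q(a):=-\frac1{2q}\int L_q(|ax|^2)\,d\eta(x)$ is a polynomial of degree at most $2q$. The fields $w_q(u):=W_q(a_G(u))$ are uncorrelated, and
\begin{equation}\label{eq:cov}
 \E\, w_q(u)w_q(v)=\frac{\cE_q}{4q^2}\,t(u,v)^q,\qquad
 \cE_q:=\sum_{x,y\in Z}t(x,y)^q-\frac{D^2}{M_q},
\end{equation}
with $M_q:=\binom{n+q}{q}$. We used $\int t(x,y)^q\,d\sigma(y)=1/M_q$. In particular $\|W\|_2\le D$. Also
$$
 W_1(a)=\tfrac12\,aTa^*,\qquad T:=\sum_{x\in Z}xx^*-\frac{D}{n+1}\Id,\qquad\|T\|_F^2=\cE_1 .
$$

Let $h_Z$ be the Hilbert function of $Z$. The matrix $(\langle x,y\rangle^q)_{x,y\in Z}$ is positive semidefinite, with trace $D$ and rank $h_Z(q)$. Cauchy--Schwarz applied to its eigenvalues gives a version of Welch's bound~\cite{Welch}:
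\begin{equation}\label{eq:welch}
 \cE_q\ \ge\ D^2\Big(\frac1{h_Z(q)}-\frac1{M_q}\Big).
\end{equation}

\subsection{Some auxiliary estimates}

We use two standard facts on a polynomial $P$ of degree at most $k$ in real variables. For a Gaussian measure and $p\ge2$, hypercontractivity gives $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ \cite[Ch.~5]{Janson}. For any log-concave probability measure, Carbery and Wright~\cite{CW} proved that, if $\|P\|_2>0$,
\begin{equation}\label{eq:CW}
 \Prob\{|P|\le\e^k\|P\|_2\}\le Ck\e .
\end{equation}
The length and direction of a Gaussian vector are independent. So, for a nonzero complex form $P$ of degree $k\le8$ and a uniform unit vector $v\in\C^{N+1}$, $N\ge1$,
\begin{equation}\label{eq:CWs}
 \Prob\{|P(v)|\le\e^kN^{-k/2}\|P\|_W\}\le C\e .
\end{equation}
Here $\|P\|_W$ is the Euclidean norm of the symmetric tensor of $P$.

The next two lemmas concern Gaussian systems and are not needed for the lower bounds. Pair correlations of this type were studied by Bleher, Shiffman and Zelditch~\cite{BSZ} as the degree grows. We need them as the dimension grows.

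\begin{lemma}\label{le:pair}
In the setting of Theorem~\ref{th:gauss} we have $\E\sum_{x\ne y}1/\delta(x,y)\le2(n+1)D^2$. Moreover, with constants depending on $d$,
$$
 \E\cE_1\sim\Delta^2,\qquad \sup_{q\ge2}\E\cE_q=O(\Delta^2/n),\qquad\sup_{q\ge d+3}\E\cE_q=O(\Delta^2/n^3).
$$
\end{lemma}

\begin{proof}
Let $A,A'$ be standard Gaussian $n\times n$ matrices whose pairs of corresponding entries are independent, with correlation $\theta_j$ in column $j$. We claim that
\begin{equation}\label{eq:det}
 \E|\det A|^2|\det A'|^2=n!^2\sum_{S\subseteq\{1,\dots,n\}}\binom n{|S|}^{-1}\prod_{j\in S}|\theta_j|^2 .
\end{equation}
Indeed, $|\det A|^2$ is a Hermitian form in each column. So the left-hand side is symmetric in the $|\theta_j|^2$ and affine in each of them. If $k$ of them equal $1$ and the others vanish, Gram--Schmidt gives the value $n!^2(n+1)/(n+1-k)$. This equals $n!^2\sum_j\binom kj/\binom nj$, which proves~\eqref{eq:det}.

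Fix $x\ne y$, and put $t=t(x,y)$, $\tau=t^{d-1}$ and $g=(1-t)/(1-t^d)$. Condition on $f(x)=f(y)=0$ and consider the Jacobians at $x$ and $y$, divided by $\sqrt d$. Their covariances are found by differentiating $\langle x,y\rangle^d$. The $n-1$ columns for directions orthogonal to $x$ and $y$ are standard, with squared correlation $\tau$. The remaining column has variance $\alpha$ and covariance of modulus $\beta\le\alpha$, where
$$
 \alpha=1-d\tau g,\qquad\beta^2=t^{d-2}(dg-1)^2 .
$$
For independent uniform points, $t$ has density $n(1-t)^{n-1}$. The Kac--Rice formula and~\eqref{eq:det} therefore give
$$
 \E\sum_{x\ne y}\varphi(t(x,y))=D^2\int_0^1\varphi(t)\varrho(t)\,n(1-t)^{n-1}dt,
$$
where
$$
 \varrho(t)=(1-t^d)^{-n}\sum_{k=0}^{n-1}\tau^k\,\frac{\alpha^2(n-k)+\beta^2(k+1)}{n}.
$$
Since $dg\ge1$, we have $\alpha\le1-\tau\le1-t^d$. It follows that
\begin{equation}\label{eq:dens}
 \varrho(t)\,n(1-t)^{n-1}\le(n+1)g^{n-1}\le(n+1)(1+t)^{1-n}.
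\end{equation}
This proves the first claim. It also proves the last, because $\cE_q\le\sum_{x,y}t(x,y)^{d+3}$ for $q\ge d+3$.

For fixed $q$ we have $\E\cE_q=D+D^2\int_0^1t^q(\varrho-1)\,n(1-t)^{n-1}dt$. Put $t=s/n$. By~\eqref{eq:dens}, the part of the integral with $s>\ln^2n$ is smaller than any power of $1/n$. On the remaining range,
$$
 \varrho-1=n^{1-d}\big(s^d-(2d-1)s^{d-1}+(d-1)^2s^{d-2}\big)+O\big(n^{-d}(1+s)^{2d}\big).
$$
Hence $\E\cE_q=O(D^2n^{1-d-q})$. For $q=1$ the leading constant is $(d+1)!-(2d-1)\,d!+(d-1)^2(d-1)!=(d-1)!$.
\end{proof}

\begin{lemma}\label{le:sup}
In the setting of Theorem~\ref{th:gauss}, $\E\|\cA(w-w_1)\|_\infty^2=O(\Delta^2/n)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the Laplacian on $\P^1$, with eigenvalues $-\ell(\ell+1)$. Then $\mathcal Lt^q=q^2t^{q-1}-q(q+1)t^q$, so $\mathcal L^2t^q$ equals $2q^2$ at $t=1$. By~\eqref{eq:cov}, $\E\|\mathcal Lw_q\|_2^2=\E\cE_q/2$. For $Q\ge1$, Cauchy--Schwarz in the harmonic expansion gives Agmon's inequality
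$$
 \|\varphi\|_\infty^2\le C\big(Q\|\varphi\|_2^2+Q^{-1}\|\mathcal L\varphi\|_2^2\big).
$$
Consequently
$$
 \E\Big\|\sum_{Q\le q<2Q}w_q\Big\|_\infty^2\le C\sup_{q\ge Q}\E\cE_q .
$$
Use this for the $O(n)$ values $Q=2,4,8,\ldots$ up to $D^6$, and add the square roots. By Lemma~\ref{le:pair}, the total is $O(\Delta/\sqrt n)$. The sum $\varphi$ of the remaining $w_q$ satisfies
$$
 \E\|\cA\varphi\|_\infty^2\le r^{-2}\,\E\|\varphi\|_2^2\le D^6\sum_{q>D^6}\frac{\E\cE_q}{4q^2}=O(\Delta^2/n^3).\qedhere
$$
\end{proof}

\section{Proofs of the Main Results}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
After multiplying the equation by linear forms, we may assume that a cubic form $p$ with $\|p\|_W=1$ vanishes on $Z$. Let $\nu_V$ be the distribution of the zeros of $R_V$, and let $N(V)$ be the $L^2$ norm of the sum of its harmonic components of degrees $1,\dots,4$. The main step is to show that, for $0<\e\le\frac12$,
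\begin{equation}\label{eq:key}
 \Prob\{N(V)\ge c\,\e^{69}n^{-21}\}\ \ge\ 1-C\e .
\end{equation}
We shall perturb $V$ and use $p$ to show that a third derivative cannot be small. The underlying observation is classical in the theory of ridge functions~\cite{LP}: the operator $p(\partial/\partial a)$ annihilates every function of $ax$ when $p(x)=0$.

Let $a,b$ be the rows of $V$. Independently, draw a uniform unit row vector $\dot a$ and a uniform point $s$ in the disk $|s|\le\rho$, where $\rho\le\frac1{10}$ is chosen below. Let $V_s$ have rows $a+s\dot a$ and $b$, and put
$$
 \Psi(s):=\frac1D\int\varphi(V_sx)\,d\eta(x),\qquad\varphi(y):=\frac{|y_1|^2}{\|y\|^2}.
$$

We first bound $\Psi$ from above. In the polar decomposition $V_s=SV'$ we have $\|S-\Id\|\le\rho$. By unitary invariance, $V'$ is distributed like $V$. For unit $y$, both $|(Sy)_1|^2$ and $\|Sy\|^2-1$ are combinations of harmonics of degree at most one, and the latter is $O(\rho)$. Expanding $1/\|Sy\|^2$ in a geometric series shows that $\varphi(Sy)$ is within $C\rho^4$ of a bounded combination of harmonics of degree at most four. Since $V'$ maps $\eta/D$ to $\nu_{V'}-\sigma$,
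\begin{equation}\label{eq:Psi}
 |\Psi(s)|\le CN(V')+C\rho^4 .
\end{equation}

Next we expand $\Psi$. For fixed $x$ put $y=Vx$ and $\theta=|s\,\dot ax|/\|y\|$. The function $\varphi(y_0+s\,\dot ax,y_1)$ differs from its cubic Taylor polynomial in $(s,\bar s)$ by at most $C\theta^4$ if $\theta\le\frac12$, and by at most $C\theta^3$ otherwise. In both cases the error is at most $C\theta^{7/2}$. The variables $|\dot ax|^2$ and $\|y\|^2$ are independent, with laws $\mathrm{Beta}(1,n)$ and $\mathrm{Beta}(2,n-1)$. Hence $\E\theta^{7/2}\le C\rho^{7/2}$, uniformly in $x$ and $n$. The measure $\eta/D$ has total variation $2$. So $\Psi=P+\Theta$, where $P$ is a polynomial of degree at most three in $(s,\bar s)$ and
\begin{equation}\label{eq:rem}
 \E|\Theta|\le C\rho^{7/2}.
\end{equation}

To find the coefficient of $s^3$ in $P$, expand $|y_1|^2/(\|y\|^2+s\bar y_0\,\dot ax)$. The coefficient is
$$
 F(\dot a)=-\frac1D\int(\dot ax)^3\,\omega(Vx)\,d\eta(x),\qquad\omega(y):=\frac{\bar y_0^{\,3}|y_1|^2}{\|y\|^8}.
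$$
This is a cubic form in $\dot a$, with tensor $-\frac1D\int x^{\otimes3}\omega(Vx)\,d\eta$. Contract it with the tensor of $p$. The points of $Z$ contribute nothing, so
$$
 \|F\|_W\ \ge\ \Big|\int p(x)\,\omega(Vx)\,d\sigma(x)\Big|
 \ =\ |p(a^*)|\int_0^1\tau^3(1-\tau)\,d\tau\ =\ \frac{|p(a^*)|}{20}.
$$
For the first equality, write $p$ in orthonormal coordinates beginning with $y_0,y_1$. Only the monomial $y_0^3$ survives integration over the phases, and $\tau=|y_0|^2/\|y\|^2$ is uniform on $[0,1]$.

Apply~\eqref{eq:CWs} to $p(a^*)$, and then to $F(\dot a)$ given $V$. With probability $1-C\e$ we get $|F(\dot a)|\ge\e^6n^{-3}/20$. By equivalence of norms on cubic polynomials, the root mean square of $P$ on the disk is at least $c\rho^3|F(\dot a)|$. Now apply~\eqref{eq:CW} to $P$ given $(V,\dot a)$, and Markov's inequality to~\eqref{eq:rem}. With probability $1-C\e$,
$$
 |\Psi(s)|\ge c\,\e^9n^{-3}\rho^3-\rho^{7/2}/\e .
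$$
Take $\rho=c'\e^{20}n^{-6}$ with $c'$ sufficiently small. Comparison with~\eqref{eq:Psi} proves~\eqref{eq:key}.

We now pass to an arbitrary measure of condition. Put $v_\ell:=\int Y_\ell\,d\nu_B$. These numbers do not depend on $V$: for a norm $B$ is fixed, and in the componentwise case $v_\ell=0$. Replace $V$ by $UV$, where $U\in SU(2)$ is uniform and independent. This does not change its law. Given $V$, choose $1\le\ell\le4$ with $\|(\nu_V)_\ell\|_2\ge N(V)/2$. If $(\alpha,\beta)$ is the first row of $U$, then
$$
 \int Y_\ell\,d\nu_{UV}=\int(\alpha u_0+\beta u_1)^\ell(\alpha\bar u_1-\beta\bar u_0)^\ell\,d\nu_V(u)
$$
is a form of degree $2\ell\le8$ in $(\alpha,\beta)$. By Schur orthogonality its norm is at least $cN(V)$. By~\eqref{eq:CWs}, its modulus is at least $c\e^8N(V)$ with probability $1-C\e$. Its argument is uniform and independent of its modulus. So, with probability $1-C\e$, it lies at distance at least $c\e^9N(V)$ from $v_\ell$. Together with~\eqref{eq:key} this gives, with probability $1-C\e$,
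\begin{equation}\label{eq:far}
 \max_{1\le\ell\le4}\Big|\int Y_\ell\,d(\nu-\nu_B)\Big|\ge c\,\e^{78}n^{-21}.
\end{equation}

Finally, we claim that $\int(\cA^2B-B)\,d\nu\le2$ with probability at least $1-1/(2D)$. Each zero $[Vx]$ is uniform on $\P^1$. For a norm, $\cA^2B-B+2Dr^2$ is a fixed nonnegative function with integral $2D^{-5}$, and Markov's inequality applies. In the componentwise case, all zeros satisfy $|\z_0|,|\z_1|\ge D^{-2}$ with probability at least $1-2D^{-3}$. On this event, $\delta(u,\z)\le2r$ implies $|u_j|\le(1+2/D)|\z_j|$, and hence $B(u)\le B(\z)+2$. This proves the claim.

By~\eqref{eq:basic}, Lemma~\ref{le:energy} and~\eqref{eq:far}, the average logarithm of the condition number is at least $c\,\e^{156}n^{-42}D-C\ln D$, outside an event of probability $C\e+1/(2D)$. Replacing $\e$ by $\e/(2C)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}(i)]
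We have $h_Z(d)\le M_d-k$. By~\eqref{eq:cov} and~\eqref{eq:welch},
$$
 \lambda:=\frac{\|W_d\|_2}{D}\ge\frac{\sqrt k}{2dM_d}.
$$
Let $p=4+\ln n$ and $p'=p/(p-1)$. H\"older's inequality and hypercontractivity give
$$
 \|W_d\|_2^2=\E\, WW_d\le p^d\|W_d\|_2\|W\|_{p'}\le p^d\|W_d\|_2\,\|W\|_1^{1-2/p}D^{2/p}.
$$
Thus $\|W\|_1/D\ge(\lambda/p^d)^{1+2/(p-2)}$. As $\lambda/p^d\ge n^{-C_d}$ for some $C_d$, we obtain
\begin{equation}\label{eq:L1}
 \|W\|_1\ge c_d\,\frac{\sqrt k\,D}{(n\ln n)^d}.
\end{equation}
The rows $g,g'$ of $G$ are independent and $\E W=0$, so $\E|W(g)-W(g')|\ge\|W\|_1$.

Consider first a norm. The law of $X$ is rotation invariant, so $\E\max(X-B\circ U)$ does not depend on $U\in SU(2)$. Averaging over $U$ gives $\E\max(X-B)\ge\E\max X-\int B$. Also $\E\Avg_\z B(\z)=\int B$. By~\eqref{eq:basic}, \eqref{eq:fekete} and~\eqref{eq:w},
\begin{align*}
 \E\Avg_\z\ln\cond(R,\z)+C\ln D&\ \ge\ \E\max w\\
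 &\ \ge\ \E\max\{W(g),W(g')\}\ \ge\ \tfrac12\|W\|_1 .
\end{align*}

For the componentwise case, note that $\Cw\ge1/D$, and that $B(\z)\ge X(U\z)$ for every diagonal unitary $U$. Hence
$$
 \Avg_\z\ln\Cw(R,\z)\ge\Avg_\z\big(X(U\z)-\ln|R'(\z)|\big)_+-\ln D .
$$
Let $U$ rotate $S^2$ by a uniform angle $\theta$. The expectation of the right-hand side is unchanged if $U$ is conjugated by a uniform rotation. The resulting rotation has density $1/(1-\cos\theta)\ge\frac12$ with respect to Haar measure on $SO(3)$. Convexity and~\eqref{eq:fekete} now give
$$
 \E\Avg_\z\ln\Cw(R,\z)+C\ln D\ge\frac12\,\E\int\Big(X-\int X\Big)_+=\frac14\,\E\int\Big|X-\int X\Big| .
$$
Given the row space of $G$, each of $[g]$ and $[g']$ is uniform on the corresponding projective line. So the last expression is at least $\frac18\E|W(g)-W(g')|$. In both cases~\eqref{eq:L1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
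The operator $\cA$ multiplies harmonics of degree one by $1-r^2$. So Lemmas~\ref{le:osc}, \ref{le:pair} and~\ref{le:sup} give
$$
 \E\big|\ln\mumax(R)-(1-r^2)\osc w_1\big|=o(\Delta).
$$
Now $\osc w_1$ is half the difference of the eigenvalues of $GTG^*=S\,VTV^*S$, where $S=(GG^*)^{1/2}$. The matrix $S/\sqrt n$ tends to $\Id$ in every $L^p$. By unitary invariance, $VTV^*$ is distributed like the upper left $2\times2$ block of $T$. By the same invariance, every traceless Hermitian $A$ satisfies
\begin{equation}\label{eq:schur}
 \E(\tr TA)^2=\frac{\|A\|_F^2\,\E\cE_1}{n(n+2)} .
\end{equation}
In particular, the block has root mean square $O(\Delta/n)$. Let $A_1,A_2,A_3$ be the Pauli matrices, padded with zeros. Up to an error $o(\Delta)$ in $L^1$, the variable $\ln\mumax(R)$ is then distributed like
\begin{equation}\label{eq:pauli}
 \frac n2\,\big\|(\tr TA_1,\tr TA_2,\tr TA_3)\big\| .
\end{equation}

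We compare $T$ with a quadratic function of the coefficients of $f$. Define a traceless Hermitian matrix $J$ by requiring that
$$
 \tr JA=\frac12\,\frac{d}{ds}\Big|_{s=0}\sum_i\|f_i\circ e^{sA}\|_W^2
$$
for all traceless Hermitian $A$. Let $\xi_{i,\gamma}$, $|\gamma|=d$, be the coefficients of $f_i$ in the normalized monomial basis. They are independent standard Gaussians. For $A=\mathrm{diag}(1,-1,0,\dots,0)$,
$$
 \tr JA=\sum_{i,\gamma}(\gamma_0-\gamma_1)|\xi_{i,\gamma}|^2,\qquad\E(\tr JA)^2\sim\frac{2n^d}{(d-1)!}.
$$
Differentiate the expectation of $\tr TA$ for the system $f\circ e^{sA}$ at $s=0$ in two ways. The logarithmic derivative of the density of this system is $2\tr JA$, and its zeros are the points $[e^{-sA}x]$, $x\in Z$. Therefore
$$
 2\,\E(\tr TA)(\tr JA)=-2D\int\big(\|Ax\|^2-\langle Ax,x\rangle^2\big)\,d\sigma=-\frac{4D}{n+2}.
$$
By~\eqref{eq:schur} and Lemma~\ref{le:pair}, $\E(\tr TA)^2\sim2\Delta^2/n^2$. So the correlation of $\tr TA$ and $\tr JA$ tends to $-1$. By invariance, the three second moments divided by $\|A\|_F^2$ are the same for all nonzero traceless Hermitian $A$. With $\lambda_n:=(d-1)!\,D/n^{d+1}$ we conclude that, uniformly in $A$,
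\begin{equation}\label{eq:TJ}
 \E\big(\tr (T+\lambda_nJ)A\big)^2=o(\Delta^2/n^2)\,\|A\|_F^2 .
\end{equation}

The vector $(\tr JA_j)_{j\le3}$ is a sum of $n$ independent, identically distributed, centered vectors, one for each equation. Its coordinates are uncorrelated and have equal variances. They are quadratic in Gaussians, so hypercontractivity gives Lyapunov's condition. By the central limit theorem and~\eqref{eq:TJ}, the variables $n\tr(TA_j)/\Delta$ converge jointly to independent centered normal variables of variance $2$. Thus~\eqref{eq:pauli}, divided by $\Delta$, tends to $\chi_3/\sqrt2$. It is bounded in $L^2$, so its mean tends to $\E\chi_3/\sqrt2=2/\sqrt\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}(ii)]
We start from Gaussian quadrics, for which $\Delta=D/n$, and remove the term $W_1$ by a linear change of variables.

By~\eqref{eq:TJ}, $\|T+Dn^{-3}J\|_F=o(D/n)$ in probability. For a fixed unit vector $v$, the variable $v^*Jv$ is distributed like $\sum_{i,\gamma}(\gamma_0-\frac2{n+1})|\xi_{i,\gamma}|^2$. This sum is centered, has bounded weights, and has variance $O(n^2)$. Bernstein's inequality and a $\frac14$-net of the sphere give $\|J\|=O(n^{3/2})$ in operator norm, with probability tending to one. Put $H:=\Id+(n+1)T/D$. By Lemmas~\ref{le:pair} and~\ref{le:sup} and Markov's inequality, for large $n$ we can fix a system $f$ with $D=2^n$ distinct zeros such that
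$$
 \|H-\Id\|\le\frac1{10},\qquad\|H-\Id\|_F\le C,\qquad\sum_{x\ne y}\frac1{\delta(x,y)}\le CnD^2,
$$
and $\E_G\|\cA(w-w_1)\|_\infty^2\le CD^2/n^3$.

Let $Z'=H^{-1/2}Z$ be the zero set of $f\circ H^{1/2}$, and let $W'$ be its function $W$. With $\xi:=2(n+1)W_1(a)/(D\|a\|^2)\in[-\frac1{10},\frac1{10}]$ we have, up to an additive constant,
\begin{align*}
 W'(aH^{1/2})&=W(a)-\frac D2\ln(1+\xi)\\
 &=(W-W_1)(a)+W_1(a)\Big(1-\frac{n+1}{\|a\|^2}\Big)+O(D\xi^2).
\end{align*}
Substitute $a=a_G(u)$. For fixed $p$, the supremum over $u$ of $|W_1(a)|$ has $L^p$ norm $O(\|T\|_F)=O(D/n)$. That of $|1-(n+1)/\|a\|^2|$ has $L^p$ norm $O(n^{-1/2})$. Hence the field $w'(u):=W'(a_{GH^{1/2}}(u))$ satisfies $\E_G(\osc\cA w')^2=O(D^2/n^3)$.

To apply Lemma~\ref{le:osc} to $Z'$, we need $GH^{1/2}$ to be standard Gaussian. The required law of $G$ has a density with respect to the standard one. The second moment of this density is $\prod_j(\theta_j^2/(2\theta_j-1))^2$, where the $\theta_j$ are the eigenvalues of $H$. This is at most $\exp(C\|H-\Id\|_F^2)\le C$. By Cauchy--Schwarz, $\E\osc\cA w'=O(D/n^{3/2})$ under the required law. Since $H^{-1/2}$ distorts $\delta$ by a bounded factor, Lemma~\ref{le:osc} completes the proof.
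\end{proof}

\section{Additional remarks}\label{se:remarks}

\subsection{Arbitrary finite sets}

Theorems~\ref{th:main} and~\ref{th:mean} are informative when the number of solutions is large compared with a suitable power of $n$. For the Weyl norm there is also a mean square bound that needs no equations.

\begin{proposition}
For every set $Z$ of $D\ge2$ points in $\P^n$, $n\ge2$,
$$
 \big(\E\ln^2\mumax(R)\big)^{1/2}+C\ln D\ \ge\ \frac D{\sqrt2}\bigg(\sum_{q\ge1}\frac1{q^2}\Big(\frac1{h_Z(q)}-\frac1{M_q}\Big)\bigg)^{1/2}\ge\ c\sqrt{\frac{D^{1-1/n}}{n}} .
$$
\end{proposition}

\begin{proof}
For uniform $u$, the last term of~\eqref{eq:lagrange} has $L^2$ norm at most $C\ln D$. Apply~\eqref{eq:lagrange} at the two points corresponding to the rows $g,g'$ of $G$. The left-hand side above is then at least $\|W(g)-W(g')\|_2=\sqrt2\,\|W\|_2$. Now use~\eqref{eq:cov} and~\eqref{eq:welch}. For the second inequality, note that $h_Z(q)\le D$, while $M_q\ge(1+q/n)^n\ge2D$ for $q\ge n(2D)^{1/n}$.
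\end{proof}

\subsection{Scope of the results}

The exceptional projections in Theorem~\ref{th:main} cannot be removed. The system $x_i^2=x_0x_{i+1}$ $(1\le i<n)$, $x_n^2=x_0^2$ has $D=2^n$ solutions. Its eliminant in $z=x_1/x_0$ is $z^D-1$, for which $\Cw=2/D$. For this system, the customary random change of coordinates turns a well-conditioned eliminant into a doubly exponentially ill-conditioned one.

The restriction to degree three in Theorem~\ref{th:main} comes from~\eqref{eq:rem}: the variable $1/\|Vx\|$ has finite moments only of order less than four. We do not know whether the theorem extends to higher fixed degrees, where we have only the bound in expectation.

Finally, our bounds concern the recovery of zeros from the coefficients of the eliminant. They allow any norm chosen from $Z$, and hence normwise errors in any basis chosen from $Z$. Since $\Cw$ is invariant under $z\mapsto\lambda z$, the componentwise bounds also survive any later rescaling of the unknown. We do not treat other changes of basis made after the projection is drawn, nonlinear separating functions (a possibility raised in~\cite[\S4]{GT}), or eigenvalue methods that never form the coefficients.

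\end{document}
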